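# Nested Degrees of Freedom: Sharp limits of pruning deep neural networks without a dense decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral-Pruning reduces each layer of a network to roughly its degree of freedom by reconstructing the removed nodes with a dense linear decoder. ThiNet and coreset methods only rescale the nodes that they keep. We determine how far the degree-of-freedom theory extends to such methods. Consider ReLU networks of fixed depth and bounded Frobenius norms, whose degrees of freedom are bounded by regular functions $N_\ell$ lying between two power laws. The worst-case widths needed for a small squared empirical error $\lambda$ are given, up to constant factors, by the recursion $Q_\ell=Q_{\ell+1}N_\ell(\lambda Q_{\ell+1})$, started from $1$ at the output. Nonnegative rescaling attains these widths. The matching lower bound keeps the weight matrices frozen, but allows the scales and shifts of all nodes to be optimized jointly. Its input dimension and sample size grow as $\lambda\to0$. Under eigenvalue decay $j^{-1/s}$ with $0<s<1$, the $h$-th hidden layer from the output needs order $\lambda^{-(1-(1-s)^h)}$ nodes, whereas dense decoders need at most $O(\lambda^{-s}\log(1/\lambda))$.

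## 1 Introduction

Suzuki et al. [13] explain the compressibility of a trained network through the degree of freedom $\hat N_\ell(\lambda)$ of each hidden layer. At fixed depth and norm bound, their Theorem 1 achieves squared error $O(\lambda)$ with about $\hat N_\ell(\lambda)\log\hat N_\ell(\lambda)$ nodes in layer $\ell$. The width of a layer thus depends only on its own spectrum. Their method, Spectral-Pruning, regresses every node on all the selected nodes and absorbs this dense decoder into the next weight matrix.

They also suggest that the analysis applies to earlier methods, and their main experimental comparison is with ThiNet [9]. Before fine-tuning, ThiNet fits just one scale factor per selected channel [9, Eq. (7)], so its decoder is diagonal. This raises the question of whether their theorem can be strengthened to hold with diagonal decoders.

We show that it can for the last hidden layer, and that it fails by a polynomial factor in every earlier layer. Our contributions are the following.

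- For any 1-Lipschitz activation and Frobenius-bounded weights, we give a rescaling algorithm whose widths are bounded by a *nested* degree of freedom, with no logarithmic factors (Theorem 1).
- For ReLU networks of fixed depth and every regular bound on the degrees of freedom, we construct a network on which these widths are necessary in all layers at once. This remains true if all biases and all scales before and after the activations are re-optimized (Theorem 2).
- Under eigenvalue decay $j^{-1/s_\ell}$, the worst-case width exponent of layer $\ell$ is exactly $1-\prod_{k\ge\ell}(1-s_k)$ (Corollary 1).

## 2 The compression problem and an algorithm

Let $L\ge2$, $\phi_1(x)=x$, and
$$\phi_{\ell+1}=\eta(W^{(\ell)}\phi_\ell+b^{(\ell)})\quad(1\le\ell<L),\qquad f=W^{(L)}\phi_L+b^{(L)}\in\mathbb R .$$
The hidden layers are $\ell=2,\dots,L$. For a sample $x_1,\dots,x_n$, write $\|g\|_n^2=\frac1n\sum_i\|g(x_i)\|^2$. Let $\hat\mu^{(\ell)}_1\ge\hat\mu^{(\ell)}_2\ge\cdots$ be the eigenvalues of $\hat\Sigma_\ell=\frac1n\sum_i\phi_\ell(x_i)\phi_\ell(x_i)^\top$. The degree of freedom is
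$$\hat N_\ell(u)=\sum_j\frac{\hat\mu_j^{(\ell)}}{\hat\mu_j^{(\ell)}+u}.$$

### 2.1 Rescaling and retuning

A *retuning* $f^\sharp$ of $f$ keeps the weight matrices and replaces the activation of each hidden node $j$ by
$$u\mapsto d_j\,\eta(\gamma_ju+\beta_j),$$
where $d_j,\gamma_j,\beta_j$ are arbitrary reals. The output bias may also change. Nodes with $d_j=0$ are removed, and $m_\ell^\sharp$ is the number of nodes left in layer $\ell$. A *rescaling* is a retuning that changes only the $d_j$.

Rescaling is the fully connected form of ThiNet's pruning step. Retuning also includes bias correction and retraining of the batch-normalization parameters.

### 2.2 Algorithm description

The algorithm works backward from the output. Write $D_\ell$ for the diagonal matrix of scales in layer $\ell$, with $D_{L+1}=1$. Suppose $D_{\ell+1}\ge0$ has at most $k$ nonzero entries, and put $V=D_{\ell+1}^{1/2}W^{(\ell)}$.

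Given a tolerance $\lambda_\ell$, split $\phi_\ell$ into its principal components with eigenvalue above $k\lambda_\ell$ and a remainder. Starting from $D_\ell=I$, drive scales to zero by the rounding procedure of Lemma 1. The procedure preserves the principal part of $VD_\ell\phi_\ell$ and two Frobenius norms exactly, and it controls the error on the remainder.

## 3 Compression accuracy analysis

### 3.1 Upper bound

**Theorem 1** (Rescaling via nested degrees of freedom). *Let $\eta$ be 1-Lipschitz and $\|W^{(\ell)}\|_F\le R$ for all $\ell$, where $R>0$. Given $\lambda_2,\dots,\lambda_L>0$, define*
$$k_{L+1}=1,\qquad k_\ell=4k_{\ell+1}\hat N_\ell(k_{\ell+1}\lambda_\ell)+6 .$$
*There is a rescaling with nonnegative scales such that $m_\ell^\sharp\le k_\ell$ for all $\ell$ and*
$$\|f-f^\sharp\|_n\le\sum_{\ell=2}^LR^{L-\ell+1}\sqrt{\lambda_\ell}.$$

Appendix A contains the proof. The factor $k_{\ell+1}$ appears because one vector of scales must serve every retained node of the next layer. It is partly offset by evaluating the degree of freedom at the coarser level $k_{\ell+1}\lambda_\ell$. Since $u\hat N_\ell(u)\le\mathrm{Tr}\,\hat\Sigma_\ell$, the width never exceeds the Monte Carlo order $1+\mathrm{Tr}\,\hat\Sigma_\ell/\lambda_\ell$.

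### 3.2 Matching lower bound

For $0<\kappa\le1/2$, call $N:(0,\infty)\to(0,\infty)$ *$\kappa$-regular* if $N(u)$ is nonincreasing, $uN(u)$ is nondecreasing, and
$$\kappa u^{-\kappa}\le N(u)\le\kappa^{-1}u^{\kappa-1}\qquad(0<u\le1).$$
Every degree of freedom has the two monotonicity properties. Given $\kappa$-regular $N_2,\dots,N_L$, define the *nested degrees of freedom*
$$Q_{L+1}(\lambda)=1,\qquad Q_\ell(\lambda)=Q_{\ell+1}(\lambda)\,N_\ell\big(\lambda Q_{\ell+1}(\lambda)\big).$$

Let $\mathcal C$ consist of all depth-$L$ ReLU networks, each with a finite sample, such that $\|W^{(\ell)}\|_F$, $\|b^{(\ell)}\|$ and $\|x_i\|$ are at most $1$ and $\hat N_\ell\le N_\ell$ for $2\le\ell\le L$. The input dimension, widths and sample size are unrestricted.

**Theorem 2** (Exact worst-case widths). *There are $c,C,\varepsilon_0>0$, depending only on $L$ and $\kappa$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

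*(i) Every member of $\mathcal C$ has a nonnegative rescaling with $\|f-f^\sharp\|_n\le\varepsilon$ and $m_\ell^\sharp\le CQ_\ell(\varepsilon^2)$ for all $\ell$.*

*(ii) For some member of $\mathcal C$, every retuning with $\|f-f^\sharp\|_n\le\varepsilon$ satisfies*
$$m_\ell^\sharp\ge c\,Q_\ell(\varepsilon^2)\qquad(2\le\ell\le L).$$
*This member also satisfies $\operatorname{rank}\hat\Sigma_\ell\le N_\ell(\varepsilon^2)$ for all $\ell$.*

Appendix B contains the proof. By the rank bound, dense decoders compress the same network to widths at most $N_\ell(\varepsilon^2)$ with *zero* empirical error: in each layer, keep nodes that span the others on the sample.

The lower bound constrains only the scalar output. The retuned hidden layers need not resemble the original ones, and the scales may be negative or arbitrarily large. The construction handles this by giving nodes two roles. Each node represents a feature, and the position of its ReLU kink records a linear checksum of the preceding layer. The output reveals whether most kinks have moved. The nodes that must be kept in one layer therefore force many more to be kept in the layer before.

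**Corollary 1** (Polynomial decay). *Fix $L$ and $s_2,\dots,s_L\in(0,1)$, and replace the condition $\hat N_\ell\le N_\ell$ in $\mathcal C$ by $\hat\mu_j^{(\ell)}\le j^{-1/s_\ell}$ for all $j$. As $\varepsilon\to0$, the worst-case width of layer $\ell$ at error $\varepsilon$ is*
$$\Theta\Big(\varepsilon^{-2\left(1-\prod_{k=\ell}^L(1-s_k)\right)}\Big),$$
*both for rescaling and for retuning.*

*Proof.* Decay $\hat\mu_j\le j^{-1/s}$ gives $\hat N(u)\le\int_0^\infty(1+ux^{1/s})^{-1}dx=C_su^{-s}$. Conversely, $\hat N(u)\le u^{-s}/2$ implies this decay, because $\hat N(\hat\mu_j)\ge j/2$ when $\hat\mu_j>0$. Apply parts (i) and (ii) of Theorem 2 to these two bounds, respectively. In both cases $\lambda Q_\ell\asymp(\lambda Q_{\ell+1})^{1-s_\ell}$. ∎

For example, decay $j^{-2}$ gives widths $\varepsilon^{-1},\varepsilon^{-3/2},\varepsilon^{-7/4},\dots$ from the output backward, while Spectral-Pruning uses $O(\varepsilon^{-1}\log(1/\varepsilon))$ nodes per layer. With growing depth, the exponent approaches that of the Monte Carlo bound $\varepsilon^{-2}$, which needs no spectral assumption.

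The model in [13] bounds individual rows of the weight matrices. For rescaling, the lower bound transfers to such a model. In a hidden layer of width $m$, split the node with incoming row $w_j$ into $n_j=\lfloor m\|w_j\|^2\rfloor+1$ copies, dividing its incoming weights, bias and outgoing weights by $\sqrt{n_j}$. The new width is $m'\le2m$, each row has norm at most $\sqrt{2/m'}$, and the nonzero spectrum is unchanged. Averaging the scales of the copies turns a rescaling of the split network into an equivalent rescaling of the original, with no more nodes.

## 4 Relation to existing work

The closest work is [13], which builds on Bach's analysis of kernel quadrature [1]. Wang, Wang and Ziyin [14] obtain width-independent compression for analytic activations. Both [13] and [14] recompute the outgoing weights.

Sampling and coreset methods that rescale nodes [8, 10] give squared error of order $1/k$ at width $k$. Theorem 1 improves this exponent at every fixed depth under polynomial eigenvalue decay. Ye, Wu and Liu [15] prove exponential convergence of greedy reweighting, with a rate that depends on the network. Theorem 2 shows that no rescaling method has such a rate uniformly over $\mathcal C$.

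For random networks, Ferré et al. [4] separate neuron pruning from weight pruning in the two-layer case, and Giannou et al. [5] show that tuning normalization parameters alone can be very expressive. Our lower bound concerns the compression of a given deep network with a prescribed bound on its spectra.

Matching leading eigenfunctions with positive weights is the approach of Hayakawa, Oberhauser and Lyons [6]. See Neumayer, Schäfer and Ullrich [11] for optimal positive quadrature. We claim no novelty for the one-layer rate. Lemma 1 uses iterated rounding in the style of Beck and Fiala [2]. The lower bound uses Kashin's theorem [7] and Bonami's inequality [3, 12].

## 5 Conclusion

For norm-bounded ReLU networks of fixed depth with regular spectral bounds, nested degrees of freedom determine the worst-case widths of pruning with frozen weight matrices. The dense decoder of Spectral-Pruning therefore cannot be replaced by per-node scales and shifts. Our lower bound does not cover node merging or fine-tuning of the weight matrices, and it does not determine the rate in a fixed input dimension.

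## A Proof of Theorem 1

### A.1 Preparation of a lemma

**Lemma 1.** *Let $\psi_1,\dots,\psi_m$ lie in a Hilbert space, $a_1,\dots,a_m\in\mathbb R^p$, $S=\sum_j\|\psi_j\|$ and $\delta>0$. There is $d\ge0$ with at most $2p+2+2S^2/\delta$ nonzero entries such that*
$$\sum_jd_ja_j=\sum_ja_j,\qquad\Big\|\sum_j(d_j-1)\psi_j\Big\|^2\le\delta .$$

*Proof.* Choose $c_j>\|\psi_j\|$ with sum $S'$ so close to $S$ that $\lfloor2S'^2/\delta\rfloor=\lfloor2S^2/\delta\rfloor$. Put $\tau=\delta/(2S')$, $\bar\psi_j=\psi_j/c_j$, and
$$F(y)=\Big\|\sum_j(y_j-c_j)\bar\psi_j\Big\|^2+2\sum_jy_j(\tau-y_j)_+ .$$
Start at $y=c$, where $F\le\delta$. We keep $y\ge0$ and preserve the $p+1$ linear quantities $\sum_jy_j$ and $\sum_jy_ja_j/c_j$.

Let $I=\{j:0<y_j<\tau\}$, and suppose $|I|>2p+2$. The Gram matrix of $(\bar\psi_j)_{j\in I}$ has trace at most $|I|$, so more than $p+1$ of its eigenvalues are at most $2$. Hence some direction $v\ne0$ supported on $I$ preserves the linear quantities and satisfies $\|\sum_jv_j\bar\psi_j\|^2\le2\|v\|^2$.

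The function $t\mapsto F(y+tv)$ is concave on the interval where the coordinates in $I$ stay in $[0,\tau]$. Moving to the better endpoint shrinks $I$ without increasing $F$. Repeat until $|I|\le2p+2$. At most $S'/\tau=2S'^2/\delta$ coordinates are at least $\tau$, so $d_j=y_j/c_j$ has the required properties. ∎

### A.2 Proof of the theorem

We choose $D_L,\dots,D_2$ in turn, maintaining $\|D_{\ell+1}^{1/2}W^{(\ell)}\|_F\le R$. The matrix $V=D_{\ell+1}^{1/2}W^{(\ell)}$ has at most $k=k_{\ell+1}$ nonzero rows. Let $v_j$ be its columns.

View the nodes $\phi_{\ell,j}$ as elements of the empirical $L_2$ space. The operator $\sum_j\phi_{\ell,j}\otimes\phi_{\ell,j}$ has the same nonzero eigenvalues as $\hat\Sigma_\ell$. Let $\Pi$ project onto its $r$ eigenfunctions with eigenvalue above $k\lambda_\ell$, and let $T$ be the sum of the other eigenvalues. Then $r+T/(k\lambda_\ell)\le2\hat N_\ell(k\lambda_\ell)$.

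Apply Lemma 1 with $\delta=R^2\lambda_\ell$ and
$$\psi_j=v_j\otimes(I-\Pi)\phi_{\ell,j},\qquad a_j=\big(v_j\otimes\Pi\phi_{\ell,j},\ \|v_j\|^2,\ \|W^{(\ell-1)}_{j,:}\|^2\big).$$
Here $p\le kr+2$, and $S^2\le R^2T$ by Cauchy–Schwarz. We obtain $D_\ell\ge0$ with at most $2kr+6+2T/\lambda_\ell\le k_\ell$ nonzero entries, such that
$$\|V(D_\ell-I)\phi_\ell\|_n\le R\sqrt{\lambda_\ell},\qquad\|VD_\ell^{1/2}\|_F\le R,\qquad\|D_\ell^{1/2}W^{(\ell-1)}\|_F\le R .$$

Let $\phi_\ell^\sharp$ be the activations of the rescaled network before multiplication by $D_\ell$. Put $e_\ell=\|D_\ell^{1/2}(\phi_\ell^\sharp-\phi_\ell)\|_n$ and $e_{L+1}=\|f^\sharp-f\|_n$. Then $e_2=0$, and the Lipschitz property gives
$$e_{\ell+1}\le\|V(D_\ell\phi_\ell^\sharp-\phi_\ell)\|_n\le Re_\ell+R\sqrt{\lambda_\ell}.$$
Iterating proves the theorem. ∎

## B Proof of Theorem 2

From now on $\eta$ is the ReLU. The theorem will follow from the next proposition.

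**Proposition 1.** *For integers $L,q\ge2$ there are $c_1\in(0,1)$ and $C_1$ with the following property. Let $\lambda>0$, and let $B\ge q$ and $1\le r_\ell\le\binom Bq$ be integers. Put*
$$M_{L+1}=1,\quad K_\ell=\lceil M_{\ell+1}/2\rceil,\quad M_\ell=K_\ell r_\ell,\quad E=C_1B^{L+3}\lambda\max_\ell M_\ell .$$
*There are a depth-$L$ network and a sample such that:*

*(a) $\|W^{(\ell)}\|_F\le1$, $\|b^{(\ell)}\|^2\le E$ and $\|x_i\|^2\le E$.*

*(b) $\operatorname{rank}\hat\Sigma_\ell\le r_\ell+14LB$ and $\hat N_\ell(u)\le\min\{r_\ell,M_\ell\lambda/u\}+\min\{14LB,E/u\}$.*

*(c) Every retuning with error at most $c_1\sqrt\lambda$ has $m_\ell^\sharp\ge M_\ell/2$ for $2\le\ell\le L$.*

### B.1 Preparation of lemmas

Write $\operatorname{avg}_j$ for an average over $j$. By Kashin's theorem [7], there is an absolute $c_0>0$ such that for every $M$ some $U\in\mathbb R^{M\times\lceil M/2\rceil}$ satisfies
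$$\operatorname{avg}_j(Ug)_j^2=\|g\|^2,\qquad\operatorname{avg}_j|(Ug)_j|\ge c_0\|g\|\qquad\text{for all }g.\tag{1}$$

Bonami's inequality [12, Section 9.1] states that a polynomial $P$ of degree at most $q$ in independent fair bits satisfies $\mathbb EP^4\le9^q(\mathbb EP^2)^2$. For a vector $g$ of such polynomials, Cauchy–Schwarz gives $\mathbb E\|g\|^4\le9^q(\mathbb E\|g\|^2)^2$. The Paley–Zygmund inequality then gives
$$\Pr\big(\|g\|^2\ge\tfrac12\mathbb E\|g\|^2\big)\ge9^{-q}/4.\tag{2}$$

Let $\zeta$ be uniform on $\{0,1\}^B$. The functions $\chi_S=\prod_{a\in S}(2\zeta_a-1)$ with $|S|=q$ are orthonormal. Each $\chi_S$ is orthogonal to affine functions and to every function of $(\zeta_a)_{a\in S'}$, where $S'\ne S$ is another $q$-set. Define
$$\vartheta(u)=\mathbb E\Big[\chi_S\,\eta\Big(\sum_{a\in S}\zeta_a+u\Big)\Big]=2^{-q}\sum_{k=0}^q(-1)^{q-k}\binom qk\eta(u+k).$$
This continuous function vanishes outside $(-q,0)$. It is nonzero on $(-q,-q+1]$ and on $[-1,0)$. Put $\mathcal T=\{-2q,\dots,2q\}$.

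**Lemma 2.** *For every $\epsilon>0$ there are $\delta,C>0$, depending only on $\epsilon$ and $q$, with the following property. Suppose $\tilde\vartheta$ vanishes outside $[-q-1,0]$ and $\|\tilde\vartheta-\vartheta\|_\infty\le\delta$. Then for all real $d,\xi$,*
$$\min\{1,|\xi|\}+\mathbf 1\{|\xi|\le1\}\,|d-1|\le\epsilon+Ce,\qquad e:=\max_{t\in\mathcal T}|d\,\tilde\vartheta(\xi+t)-\vartheta(t)| .$$

*Proof.* We first show that $\delta,e\to0$ forces $(d,\xi)\to(1,0)$. Since $\vartheta(-1)\ne0$, eventually $\xi\in[-q,1]$ and $1/d$ is bounded. Any limit point $(\nu,\xi_*)$ of $(1/d,\xi)$ satisfies $\vartheta(\xi_*+t)=\nu\vartheta(t)$ for $t\in\mathcal T$. Both sides vanish at all other integers.

If $\xi_*\notin\mathbb Z$, the left side is nonzero at two integers at distance $q-1$. This is impossible, because the right side is supported in $\{-q+1,\dots,-1\}$. So $\xi_*\in\mathbb Z$, and comparing the largest points of the two supports gives $\xi_*=0$ and $\nu=1$.

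The left side of the claim is therefore at most $\epsilon$ when $e\le\delta$ and $\delta$ is small. Now let $e>\delta$. The continuous function $\max_{t\in\mathcal T}|\vartheta(\xi+t)|$ is positive on $[-1,1]$. Hence $|d|=O(1+e)$ for $|\xi|\le1$ and small $\delta$, and the left side is at most $Ce$. ∎

### B.2 The network and the sample

We first build an unnormalized network $f_0$. Put
$$A_\ell=\sqrt{M_\ell},\qquad H=3q\sqrt{B\max_\ell M_\ell},\qquad H'=(B+2)H .$$
A *wire* carries a quantity $u\in[-4H',4H']$ through consecutive layers. It uses unit weights and one node per layer, with value $u+4H'$. The biases of receiving nodes cancel the offset. A wire of length zero is the quantity itself.

**Main nodes.** The *controls of layer $\ell$* are input coordinates $z_1^\ell,\dots,z_B^\ell,\tau_\ell$ and, for $\ell\ge3$, also $\rho_\ell$. Each is wired to layer $\ell-1$.

Fix a family $\mathcal S_\ell$ of $r_\ell$ distinct $q$-subsets of $\{1,\dots,B\}$. Layer $\ell$ has $M_\ell$ *main nodes*, indexed by $j=(i,S)$ with $1\le i\le K_\ell$ and $S\in\mathcal S_\ell$:
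$$h_j^\ell=\eta\Big(\sum_{a\in S}z_a^\ell+\tau_\ell+(U_\ell g^\ell)_j\Big).$$
The last term is omitted for $\ell=2$. For $\ell\ge3$, the matrix $U_\ell\in\mathbb R^{M_\ell\times K_{\ell-1}}$ satisfies (1), and $g^\ell$ abbreviates the following linear function of layer $\ell-1$:
$$g_i^\ell=\frac1{M_{\ell-1}}\sum_{S\in\mathcal S_{\ell-1}}h_{(i,S)}^{\ell-1}-\frac{\rho_\ell}{K_{\ell-1}}\qquad(1\le i\le K_{\ell-1}).$$
Write $\bar h^\ell=\operatorname{avg}_jh_j^\ell$.

**Probes.** There are two kinds of *signals*. For $2\le\ell\le L$, the sum of the controls of layer $\ell$, read from their wire ends, is a signal. For $2\le\ell<L$, the average $\bar h^\ell$ is a signal.

Each signal $p$ has two private inputs, a calibration $\upsilon$ and a switch $\sigma$. Wire $\upsilon$ to the layer from which $p$ is read. Wire $p+\upsilon$ and $\sigma$ to layer $L-1$, and place the *probe* $\eta(p+\upsilon+\sigma)$ in layer $L$. The output $f_0$ is $\bar h^L$ plus the sum of all probes.

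**Sample.** Choose one of three tests with equal probability. Unspecified inputs other than switches are zero.

1. *Main test.* Independently for each $\ell$, a fair coin sets either $z^\ell=0$ or $z^\ell=A_\ell\zeta^\ell$, with $\zeta^\ell$ uniform on $\{0,1\}^B$. Independently, $\tau_\ell$ is uniform on the list consisting of $1$, $-1$ and $A_\ell t$ for $t\in\mathcal T$. Set $\rho_{\ell+1}=\bar h^\ell$, as computed in $f_0$.
2. *Control test.* A uniformly chosen control equals $tH$, with $t$ uniform on $\{-2,\dots,2\}$.
3. *Calibration test.* A uniformly chosen calibration equals $\pm3H'$, with a fair sign.

Finally, choose uniformly among the switch settings in which at most one switch is *on* (value $4H'$) and the others are *off* (value $-4H'$). All probabilities are rational, so this is the empirical distribution of a finite sample.

On the main test, induction gives $g^\ell=0$, so
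$$h_{(i,S)}^\ell=\eta\Big(\sum_{a\in S}z_a^\ell+\tau_\ell\Big)\le3qA_\ell,\tag{3}$$
and all controls lie in $[-H,H]$. On the control test, (1) gives $\operatorname{avg}_j(h_j^\ell)^2\le4H^2$ in every layer. On the calibration test, all main nodes and signals vanish. Thus $|p|\le H'$ and $|p+\upsilon|\le3H'$ throughout, and the wires operate as described.

### B.3 Accurate retunings keep the main nodes

We claim that some $c_2=c_2(L,q)>0$ has the following property: every retuning $\tilde f$ with $\|\tilde f-f_0\|_n\le c_2$ keeps at least half of the main nodes in each layer.

Fix $L$ and $q$, and take any sequence of constructions and retunings with $\|\tilde f-f_0\|_n\to0$. The parameters $B$ and $r_\ell$ may vary along it. It suffices to show that the removed fraction tends to zero in each layer. A tilde marks quantities of the retuned network, and $o_P(1)$ denotes convergence to zero in probability on the main test.

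**Step 1: the probes read their signals.** A *ramp* is a function $u\mapsto a\operatorname{clip}_I(u)+b$, where $\operatorname{clip}_I$ is the projection onto a closed, possibly unbounded, interval. Ramps are closed under composition. A retuned node is a ramp, and so is the difference of two translates of it. If a value of a ramp lies strictly between two other values, then its argument lies in $I$.

Fix a signal $p$, and let $\tilde p$ be the same linear function of the retuned nodes. Define
$$\Delta=\tilde f(\text{only this switch on})-\tilde f(\text{all switches off})-4H' .$$
For $f_0$ this expression equals $p+\upsilon$. Therefore $\Delta-p-\upsilon$ is $o(1)$ in mean square on the main test and $o(1)$ at each calibration point. Each control point has mass $\Omega(1/B)$, so the error there is uniformly $o(\sqrt B)=o(H)$.

The switch affects only its own probe. Hence $\Delta$ is a ramp of $\tilde p+\tilde\upsilon$, where $\tilde\upsilon$ depends only on $\upsilon$. By the calibration test, this ramp takes values above $2H'$ and below $-2H'$. So there are constants $G\ne0$ and $G'$ such that, when $\upsilon=0$,
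$$\Delta=G\tilde p+G'\quad\text{whenever either side lies in }[-2H',2H'].\tag{4}$$
In particular, $G\tilde p+G'-p=o_P(1)$.

**Step 2: the controls arrive with nearly equal gains.** Apply (4) to the sum of the controls of layer $\ell$. The retuned wire of control $a$ is a ramp $\varphi_a$, and uniformly in $a$,
$$G\big(\varphi_a(tH)-\varphi_a(0)\big)=tH+o(H)\qquad(t=\pm1,\pm2).$$
Thus $\varphi_a$ is affine on $[-H,H]$ with slope $(1+o(1))/G$. Let $\omega_\ell\ne0$ be the slope for $\tau_\ell$. Write the slopes for $z_a^\ell$ and $\rho_\ell$ as $\omega_\ell\pi_a$ and $\omega_\ell\pi_\rho$. All these ratios $\pi$ tend to $1$ uniformly.

For this signal it follows that $|G\tilde p+G'|\le(1+o(1))H'$ everywhere on the main test. When $\ell=L$, the signal feeds its probe directly, so it stays between the kinks belonging to the two switch positions. With its switch off, this probe is therefore affine in the controls throughout the main test.

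Let $w_\ell=(z^k,\tau_k)_{k<\ell}$. Using $\eta(-u)=\eta(u)-u$, we can write each retuned main node on the main test as
$$\tilde h_j^\ell=J_j\,\eta\Big(\sum_{a\in S}\pi_az_a^\ell+\tau_\ell+\xi_j(w_\ell)\Big)+\big(\text{affine in }(z^\ell,\tau_\ell)\text{ given }w_\ell\big).\tag{5}$$
Here $J_j$ is a constant, equal to zero if the node is removed. For $\ell=2$ the $\xi_j$ are constants. For $\ell\ge3$ there are constants $\xi_j^0$ such that
$$\xi_j=\xi_j^0+(U_\ell\tilde g)_j,\qquad\tilde g_i=\frac1{\omega_\ell M_{\ell-1}}\sum_S\tilde h_{(i,S)}^{\ell-1}-\frac{\pi_\rho\rho_\ell}{K_{\ell-1}}.\tag{6}$$

**Step 3: the induction statement and its base.** Put $\vartheta_S(u)=\mathbb E[\chi_S\,\eta(\sum_{a\in S}\pi_a\zeta_a+u)]$, using the ratios of the layer under consideration. Eventually these functions vanish outside $[-q-1,0]$, and they tend to $\vartheta$ uniformly in $u$ and $S$.

We prove by backward induction on $\ell$ that there is a nonrandom $\nu=\nu_\ell\ne0$, which may vary along the sequence, such that
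$$\operatorname{avg}_{j=(i,S)}\big(\nu J_j\vartheta_S(\xi_j/A_\ell+t)-\vartheta(t)\big)^2=o_P(1)\qquad(t\in\mathcal T).\tag{7}$$
By Lemma 2, statement (7) implies
$$\operatorname{avg}_j\Big[\min\{1,|\xi_j|/A_\ell\}+\mathbf 1\{|\xi_j|\le A_\ell\}\,|\nu J_j-1|\Big]=o_P(1).\tag{8}$$
The bracket is at least $1$ for every removed node, so (8) proves the claim for layer $\ell$.

For $\ell=L$, turn all switches off. Given $w_L$, every probe is constant or affine in $(z^L,\tau_L)$. Condition on $w_L$, on $\tau_L=A_Lt$, and on the coin choosing $z^L=A_L\zeta$. Since $K_L=1$, the coefficient of $\chi_S$ in $\tilde f-f_0$ is
$$M_L^{-1/2}\big(J_j\vartheta_S(\xi_j/A_L+t)-\vartheta(t)\big),\qquad j=(1,S).$$
Bessel's inequality gives (7) with $\nu=1$.

**Step 4: most kinks stay in place.** Assume (7) for some $\ell\ge3$. For a constant $G$, the difference $G\operatorname{avg}_j\tilde h_j^\ell-\bar h^\ell$ is $o_P(1)$ plus a function affine in $(z^\ell,\tau_\ell)$ given $w_\ell$. For $\ell<L$ this follows from Step 1. For $\ell=L$ it follows, with $G=1$, from the description of the probes in Step 3.

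Set $z^\ell=0$ and $\tau_\ell=-y,0,y$, where $y\in\{1,A_\ell\}$. Each setting has probability bounded below and is independent of $w_\ell$. Take the second difference in (5), using
$$\eta(\xi+y)+\eta(\xi-y)-2\eta(\xi)=(y-|\xi|)_+ .$$
This gives $G\operatorname{avg}_jJ_j(1-|\xi_j|/y)_+=1+o_P(1)$. Only nodes with $|\xi_j|\le A_\ell$ contribute, so (8) yields
$$\frac G\nu\Big[\operatorname{avg}_j(1-|\xi_j|/y)_++o_P(1)\Big]=1+o_P(1).$$
For $y=A_\ell$ the bracket is $1+o_P(1)$ by (8), so $G/\nu\to1$. Taking $y=1$ now gives the much finer estimate
$$\operatorname{avg}_j\min\{1,|\xi_j|\}=o_P(1).\tag{9}$$

**Step 5: passing to the preceding layer.** Fix $t\in\mathcal T$. Draw two values $w,w'$ of $w_\ell$ that share $w_{\ell-1}$ and $\tau_{\ell-1}=A_{\ell-1}t$. Let them have $z^{\ell-1}=A_{\ell-1}\zeta$ and $A_{\ell-1}\zeta'$, with $\zeta,\zeta'$ independent. Each has the main-test law conditioned on an event of probability bounded below, so (9) holds for both.

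Put $v=\tilde g(w)-\tilde g(w')$ and $\epsilon=\operatorname{avg}_j\min\{1,|(U_\ell v)_j|\}$. By (6) and (9), $\epsilon=o_P(1)$. At most a fraction $\epsilon$ of the coordinates of $U_\ell v$ exceed $1$ in absolute value. Hence (1) and Cauchy–Schwarz give
$$c_0\|v\|\le\epsilon+\sqrt\epsilon\,\|v\|,$$
so $\|v\|=o_P(1)$.

Given $w_{\ell-1}$, the coordinates of $v$ are polynomials of degree at most $q$ in $(\zeta,\zeta')$. Let $\mathcal V=\sum_i\operatorname{Var}_\zeta(\tilde g_i)=\frac12\mathbb E_{\zeta,\zeta'}\|v\|^2$. By (2),
$$\Pr(\mathcal V>x)\le4\cdot9^q\Pr(\|v\|^2>x)\qquad(x>0),$$
so $\mathcal V=o_P(1)$.

By (3), (5) and (6), the coefficient of $\chi_S$ in $\tilde g_i$ is
$$M_{\ell-1}^{-1/2}\Big(\frac{J_j}{\omega_\ell}\vartheta_S(\xi_j/A_{\ell-1}+t)-\pi_\rho\vartheta(t)\Big),$$
where $j=(i,S)$ now indexes layer $\ell-1$. Since $\pi_\rho\to1$, Bessel's inequality gives (7) for layer $\ell-1$, with $\nu=1/(\omega_\ell\pi_\rho)$. This completes the induction and proves the claim.

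### B.4 Proof of Proposition 1

Put $\alpha=\sqrt\lambda/(3q)$ and $\Lambda=3\sqrt L$. Multiply the value of each node in layer $k$, including the inputs and the output, by $\alpha\Lambda^{1-k}\theta$. Here $\theta=M_k^{-1/2}$ for main nodes, $\theta=B^{(L-k)/2}$ for controls and their wires, and $\theta=1$ otherwise.

By homogeneity, this is a change of weights, biases and sample. Retunings of the two networks correspond and remove the same nodes, and errors are multiplied by $\alpha\Lambda^{-L}$. Section B.3 therefore gives (c).

Besides main nodes, each layer has at most $L(B+2)$ control nodes and $4L$ other nodes. Each of the latter has one outgoing edge, of weight one in $f_0$. Using (1) and $B\ge q\ge2$, the contributions to $\Lambda^2\|W^{(k)}\|_F^2$ are bounded as follows.

| Edges | Bound |
|---|---|
| Along control wires | $L(B+2)/B\le2L$ |
| From controls to main nodes | $(q+2)/B\le2$ |
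| From controls into their signal | $(B+2)/B\le2$ |
| From main nodes to main nodes | $1$ |
| From main nodes into their signal or the output | $1$ |
| All others | $4L$ |

The total is at most $6L+6\le\Lambda^2$, so $\|W^{(k)}\|_F\le1$.

In $f_0$, inputs and non-main hidden nodes have absolute value at most $8H'$. After normalization, their squared norm in any layer is at most
$$L(B+6)\,B^{L-1}(8H')^2\alpha^2=O\big(B^{L+3}\lambda\max_\ell M_\ell\big).$$
The same bound holds for the vector $o_k$ of wire offsets, and $b^{(k)}=o_{k+1}-W^{(k)}o_k$. This proves (a) for large enough $C_1$.

For (b), the function $\Sigma\mapsto\mathrm{Tr}[\Sigma(\Sigma+uI)^{-1}]$ is subadditive on positive semidefinite matrices and is at most $\min\{\operatorname{rank}\Sigma,\mathrm{Tr}\,\Sigma/u\}$. It takes the same value on the covariance and on the normalized kernel matrix. We may therefore split a layer first by nodes and then by sample points.

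By (3), the main nodes on the main test have rank at most $r_\ell$ and trace at most $9q^2M_\ell\alpha^2=M_\ell\lambda$. The remaining pieces are the main nodes on the control test and the non-main nodes. Their ranks sum to at most $5L(B+2)+L(B+6)\le14LB$. Their traces sum to at most $E$ for large enough $C_1$. This proves (b). ∎

### B.5 Proof of the theorem

Write $u_\ell=\lambda Q_\ell(\lambda)$, so that $u_{L+1}=\lambda$ and $u_\ell=u_{\ell+1}N_\ell(u_{\ell+1})$. Each $u_\ell$ is nondecreasing in $\lambda$. Hence
$$Q_\ell(\lambda/a)\le aQ_\ell(\lambda)\qquad(a\ge1).\tag{10}$$
Regularity gives $u_\ell\le\kappa^{-1}u_{\ell+1}^\kappa$ whenever $u_{\ell+1}\le1$. Put $v=\lambda^{\kappa^L/2}$. For $\lambda$ small in terms of $L$ and $\kappa$, it follows that $u_\ell\le v^2$, $N_\ell(u_{\ell+1})\ge2$ and $1\le Q_\ell\le1/\lambda$ for all $\ell$.

**Part (i).** Apply Theorem 1 with $R=1$ and $\lambda_\ell=\lambda=\varepsilon^2/L^2$. The monotonicity properties give $k_\ell\le10^{L+1-\ell}Q_\ell(\lambda)$ by backward induction. Now use (10).

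**Part (ii).** Fix an integer $q>2(L+3)/\kappa^{L+1}$. Apply Proposition 1 with
$$\lambda=\varepsilon^2/c_1^2,\qquad r_\ell=\lfloor N_\ell(u_{\ell+1})/2\rfloor,\qquad B=q\lceil\lambda^{-1/q}\rceil .$$
These choices are admissible, since $\binom Bq\ge(B/q)^q\ge1/\lambda\ge r_\ell\ge1$. Backward induction gives
$$8^{-(L+1-\ell)}Q_\ell(\lambda)\le M_\ell\le r_\ell Q_{\ell+1}(\lambda)\le Q_\ell(\lambda).$$
Also $B^{L+3}=o(v^{-\kappa})$. Thus for small $\lambda$,
$$E\le C_1B^{L+3}v^2\le v\le1,\qquad14LB\le\kappa v^{-\kappa}/2\le N_\ell(v)/2 .$$

The monotonicity properties imply $N_\ell(u)\ge N_\ell(u')\min\{1,u'/u\}$ for all $u,u'>0$. Part (b) of the proposition therefore gives
$$\hat N_\ell(u)\le r_\ell\min\{1,u_{\ell+1}/u\}+14LB\min\{1,v/u\}\le N_\ell(u).$$
Together with (a), this shows that the network belongs to $\mathcal C$. Since $u_{\ell+1},v\ge\varepsilon^2$, we also have $\operatorname{rank}\hat\Sigma_\ell\le N_\ell(\varepsilon^2)$.

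Finally, by (c) and (10), every retuning with error at most $\varepsilon$ satisfies
$$m_\ell^\sharp\ge\tfrac12\,8^{-L}Q_\ell(\varepsilon^2/c_1^2)\ge\tfrac12\,8^{-L}c_1^2\,Q_\ell(\varepsilon^2)$$
in every hidden layer. ∎
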